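# A SHORT PROOF OF THE TWO-BUDGET ERROR BOUND UNDER CENSORED FEEDBACK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Judging a policy update from incomplete feedback takes interactions, which generate outcomes, and audits, which uncover hidden rewards. The main theorem of *The Cost of Evaluating Policy Updates under Censored Feedback* compares the best attainable error with the value of a bias–uncertainty optimization. Both directions of its proof use the exact solution of that optimization at a fixed audit allocation. We prove the theorem without solving the optimization or taking its dual. For the upper bound, an inverse hyperbolic sine turns every feasible objective value into a confidence radius. For the lower bound, it is enough to keep or drop each action in full. The lower constant remains $1/4$, and the upper constant improves from $5/3$ to $1$.

## 1 INTRODUCTION

Suppose an update moves probability $0.2$ between two actions whose rewards are always hidden. We expect 400 audits of the first action and one of the second. Measure error by a bound on the bias plus four times a bound on the standard deviation. Using both samples in full gives an error of about $0.40$. Ignoring the second sample and guessing $1/2$ for its mean gives $0.120$. The best partial use of the samples gives about $0.119$. Here the rough choice between keeping and dropping an action captures nearly all the benefit of optimizing.

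Anonymous (2026, Theorem 4) shows that an optimized error of this kind is, up to constants, the best that any evaluator can achieve. That proof starts by computing the optimum. It derives a dual problem, separates low and high budgets, and defines a shrinkage threshold by a root equation. The upper bound needs the root equation to absorb the range term in Bernstein's inequality. The lower bound needs the dual maximizer to build an alternative reward distribution.

We remove both needs. Smoothing each observation, following Catoni (2012), gives a deviation bound with no range term. An explicit keep-or-drop rule gives the alternative distribution through a single use of the arithmetic–geometric mean inequality.

- **Why every design gives an interval.** Any allocation and any retained weights yield a confidence radius equal to their objective value (Section 3).
- **Why no evaluator does much better.** An evaluator's own expected audit counts support a design whose objective value is at most four times its error (Section 4).
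- **Which design is best.** The main proof does not need to know. A separate exchange argument recovers the capped allocation and also covers the original linear estimator (Section 5).

Appendices A.1 and A.2 contain the entire proof of the main theorem.

## 2 What does the theorem say?

### 2.1 Outcomes, audits, and evaluators

We use the model of Anonymous (2026). Each interaction independently draws an action $a$ from a fixed distribution $\rho$ on a finite set. It then draws a reward $R\in[0,1]$ and a visibility indicator $G\in\{0,1\}$ from a law depending on $a$. The ordinary feedback is $(a,G,GR)$, and its distribution is known. The hidden law of $R$ given $a$ and $G=0$ is arbitrary. An audit uncovers one hidden reward that has already been generated.

Let $p_a=\mathbb P(G=0\mid a)$, $s_a=\mathbb E[GR\mid a]$ and $h_a=\mathbb E[R\mid a,G=0]$. An update changes the probability of action $a$ by $d_a$. With $w_a=d_ap_a$ and the known midpoint $m=\sum_a d_a(s_a+p_a/2)$, the change in expected reward is

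$$D=m+\sum_a w_a\,(h_a-1/2).\tag{1}$$

From here on, sums over actions run over $\mathcal I=\{a:w_a\ne0\}$. Write $\sigma_a=\operatorname{sign}(w_a)$ and $H=\sum_a|w_a|$. One interaction produces a hidden reward of action $a$ with probability $r_a=\rho_ap_a$, assumed positive on $\mathcal I$.

An *evaluator* chooses audits, stops, and reports an estimate $\widehat D$. Its choices may be adaptive and randomized. It has *radius* $\eta$ if $\mathbb P(|\widehat D-D|\le\eta)\ge1-\delta$ for every hidden law. For an integer $T\ge1$ and a real $N\ge0$, let $r^*_\delta(T,N)$ be the infimum of the radii of evaluators that, for every hidden law, use at most $T$ interactions and $N$ audits in expectation.

### 2.2 Designs and their error

A *design* consists of expected audit counts $n_a\ge0$ and retained weights $v_a\in[0,|w_a|]$. Its bias term and sampling term are

$$b=\frac12\sum_a(|w_a|-v_a),\qquad S=\sum_a\frac{v_a^2}{n_a},$$

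where $0^2/0=0$ and $v^2/0=\infty$ for $v>0$. The budgets permit the allocations

$$\mathcal A(T,N)=\Big\{n:\ 0\le n_a\le Tr_a,\ \sum_an_a\le N\Big\}.$$

For $z>0$, define

$$\mathcal M_z(n)=\min_v\,\big(b+z\sqrt S\big),\qquad \mathcal R_z(T,N)=\min_{n\in\mathcal A(T,N)}\mathcal M_z(n).\tag{2}$$

These minima exist because the objective is lower semicontinuous on a compact set. Below, $\operatorname{kl}(x,y)=x\log\frac xy+(1-x)\log\frac{1-x}{1-y}$.

**Theorem 1 (Best error under two budgets).** *Let $0<\delta\le1/4$. Set $L=\log(4/\delta)$, $\kappa=\operatorname{kl}(1-\delta,\delta)$, $z_U=\sqrt{L/2}$ and $z_L=\sqrt{3\kappa/8}$. Then*

$$\frac14\,\mathcal R_{z_L}(T,N)\ \le\ r^*_\delta(T,N)\ \le\ \mathcal R_{z_U}(T,N).\tag{3}$$

*An evaluator with exactly $T$ interactions and independent audit coins achieves the upper bound. Its interval $\widehat D\pm\mathcal R_{z_U}$ contains $D$ with probability at least $1-\delta/2$, and on that event it identifies the sign of $D$ if $|D|>2\mathcal R_{z_U}$. With probability at least $1-e^{-L}$, it makes at most $N+\sqrt{2NL}+L/3$ audits.*

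Theorem 4 of Anonymous (2026) has the same hypotheses and the same lower bound. Its upper bound is $\frac53\mathcal R_{z_U}$, its sign threshold is $\frac{10}3\mathcal R_{z_U}$, and its audit threshold is $N+\sqrt{2NL}+2L/3$. Theorem 1 therefore implies every part of it.

## 3 Turning any design into an interval

Fix a design with $n\in\mathcal A(T,N)$ and $S<\infty$. Run $T$ interactions. Audit each hidden reward of action $a\in\mathcal I$ independently with probability $n_a/(Tr_a)$, and audit nothing else. Interaction $t$, with reward $R_t$, contributes

$$X_t=\begin{cases}\sigma_a\dfrac{v_a}{n_a}\,(R_t-1/2)&\text{if it has action $a$ and is audited,}\\[4pt]0&\text{if it is not audited.}\end{cases}\tag{4}$$

The original estimator is $m+\sum_tX_t$. We damp each term before adding:

$$\widehat D=m+\frac1\tau\sum_{t=1}^T\operatorname{arsinh}(\tau X_t),\qquad\tau=\frac{4z}{\sqrt S}.\tag{5}$$

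If $S=0$, set $\widehat D=m$. The reason for this choice is the inequality

$$e^{\pm\operatorname{arsinh}y}=\sqrt{1+y^2}\pm y\ \le\ 1\pm y+y^2/2.\tag{6}$$

It holds for every real $y$, so the size of the largest contribution never enters the analysis.

**Proposition 2 (Every objective value is a radius).** *For every such design, every $z>0$ and every hidden law,*

$$\mathbb P\big(|\widehat D-D|>b+z\sqrt S\big)\le2e^{-2z^2}.$$

*The audit count has mean at most $N$. For every $L>0$, it exceeds $N+\sqrt{2NL}+L/3$ with probability at most $e^{-L}$.*

## 4 Can an adaptive evaluator do much better?

Run an arbitrary evaluator on hidden rewards that are fair coins, and record its expected audit counts. Keep the actions that it audits often relative to their weight, and drop the others. This is a design, so its objective value is at least the minimum in (2). Either the dropped actions carry substantial weight or the kept actions leave substantial noise. One perturbation of the hidden means exploits both possibilities.

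**Proposition 3 (Every evaluator gives a design).** *Suppose an evaluator respects both budgets and has radius $\eta$, with $0<\delta\le1/4$. Let $n_a$ be its expected number of audited outcomes of action $a$ when all hidden rewards are Bernoulli$(1/2)$. Then $n\in\mathcal A(T,N)$ and $\mathcal M_{z_L}(n)\le4\eta$.*

*Proof of Theorem 1.* Proposition 3 gives $\mathcal R_{z_L}\le4\eta$ for every attainable radius $\eta$, which is the lower bound. For the upper bound and the audit count, apply Proposition 2 to any minimizer of (2) at $z=z_U$, where $2e^{-2z^2}=\delta/2$. An interval of radius $\mathcal R_{z_U}$ that contains $D$ excludes zero when $|D|>2\mathcal R_{z_U}$. $\square$

## 5 Which design is best?

To run the evaluator, it is convenient to have a formula for a minimizer. The following is Theorem 3 of Anonymous (2026). It plays no part in our proof of Theorem 1.

**Proposition 4 (Capped allocation).** *Let $N_0=\min\{N,T\sum_ar_a\}$, and choose $\lambda\ge0$ so that the counts $n_a^*=\min\{Tr_a,\lambda|w_a|\}$ sum to $N_0$. Then $n^*$ minimizes $\mathcal M_z$ over $\mathcal A(T,N)$ for all $z>0$. If $N_0\le4z^2$, then $v=0$ is optimal and $\mathcal R_z=H/2$. Otherwise the weights $v_a^*=\min\{|w_a|,cn_a^*\}$ are optimal, where $c>0$ solves*

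$$\sum_a\min\{w_a^2/(c^2n_a^*),\ n_a^*\}=4z^2,\tag{7}$$

*and $v_a^*<|w_a|$ is possible only when $n_a^*=Tr_a$.*

Appendix A.3 proves this by Cauchy–Schwarz and an exchange inequality, in place of the original norm reduction and envelope derivative. It also shows that at this design the original estimator $m+\sum_tX_t$ has radius $\frac54\mathcal R_{z_U}$. Thus the original constant $5/3$ is recovered for the linear estimator as well.

## 6 Related work

**The theorem and its setting.** The model, the objective (2), the sampling scheme (4) and the theorem being reproved are due to Anonymous (2026), whose proof is the only earlier one we know. We keep its fair-coin reference and its count of available outcomes. We also keep the standard two-point change of measure (Kaufmann et al., 2016), which we derive directly. The comparison of minimax error with a bias–noise optimization goes back to Donoho (1994). Juditsky & Nemirovski (2009) develop it for several non-Gaussian models by convex programming.

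**Smoothing large contributions.** Inequality (6) says that $\operatorname{arsinh}$ is an influence function in the sense of Catoni (2012), and the exponential-moment argument is his. Catoni & Giulini (2017) use sums of transformed observations controlled by an uncentered second moment, as in (5). Sakhi et al. (2024) apply logarithmic smoothing to off-policy evaluation. Our observation is that this device attains the objective in (2) with constant one at every design.

**Keeping, dropping, and allocating.** The quantity $\mathcal M_z(n)$ is a $K$-functional between $\ell_1$ and a weighted $\ell_2$ space. Estimating such functionals by splitting the coordinates into two groups is classical (Holmstedt, 1970; Montgomery-Smith, 1990), and our keep-or-drop rule is in that spirit. Shrinkage weights of the form in Proposition 4 appear for squared error in de Chaisemartin (2021). Proportional allocation and its capped forms are studied by Neyman (1934), Wright (2020) and Aronow & Lopatto (2026). The last of these also verifies optimality by comparing capped and uncapped coordinates.

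## 7 Conclusion

The two-budget theorem follows from two conversions. A design gives an evaluator through (6), and an evaluator gives a design through a threshold on its audit counts. Neither conversion needs a dual problem, a root equation, optimality conditions or separate budget regimes. The smoothed estimator also lowers the guaranteed radius to $\mathcal R_{z_U}$. We have not studied its empirical performance.

## A COMPLETE PROOFS

### A.1 From a design to an interval: Proposition 2

**Estimation error.** Each interaction is an audited outcome of action $a$ with probability $n_a/T$. The $X_t$ are independent and identically distributed, and $|R_t-1/2|\le1/2$. Hence

$$\mu:=T\,\mathbb EX_1=\sum_a\sigma_av_a(h_a-1/2),\qquad T\,\mathbb EX_1^2\le S/4.$$

By (1), $|m+\mu-D|\le b$. If $S=0$, then $\mu=0$ and this already proves the error bound. Otherwise independence, (6) and $1+y\le e^y$ give

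$$\mathbb E\,e^{\pm\tau(\widehat D-m)}\le\Big(1\pm\tau\,\mathbb EX_1+\frac{\tau^2}2\,\mathbb EX_1^2\Big)^T\le e^{\pm\tau\mu+\tau^2S/8}.\tag{8}$$

Since $\tau\sqrt S=4z$, Markov's inequality yields

$$\mathbb P\big(\pm(\widehat D-m-\mu)>z\sqrt S\big)\le e^{\tau^2S/8-\tau z\sqrt S}=e^{-2z^2}.$$

Adding the two tails and using $|m+\mu-D|\le b$ proves the error bound.

**Audit count.** This is the usual binomial tail estimate. The count $C$ is binomial with mean $\sum_an_a\le N$, and it vanishes if $N=0$. For $N>0$ and $0<\beta<3$, the bound $k!\ge2\cdot3^{k-2}$ for $k\ge2$ gives

$$\log\mathbb E\,e^{\beta(C-N)}\le N(e^\beta-1-\beta)\le\frac{N\beta^2}{2(1-\beta/3)}.$$

By Markov's inequality, $C-N\le\frac{N}{2(1/\beta-1/3)}+\frac L\beta$ with probability at least $1-e^{-L}$. At $1/\beta=1/3+\sqrt{N/(2L)}$, the right side equals $\sqrt{2NL}+L/3$. $\square$

### A.2 From an evaluator to a design: Proposition 3

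Let $\mathbb P_0$ be the law under which all hidden rewards are fair coins, so that $D=m$. Repeating an audit reveals nothing, so we may assume that no outcome is audited twice.

**The counts are feasible.** The audit budget gives $\sum_an_a\le N$. An audited outcome must have been generated, and the decision to run interaction $t$ precedes its outcome. Therefore

$$n_a\le\sum_{t\ge1}r_a\,\mathbb P_0(\text{interaction $t$ is run})\le Tr_a.$$

**Keep or drop each action.** Write $z=z_L$ and $M=\mathcal M_z(n)$, and suppose for contradiction that $M>4\eta$. Define

$$(v_a,u_a)=\begin{cases}\Big(|w_a|,\ \dfrac{z^2|w_a|}{Mn_a}\Big)&\text{if }n_a>2z^2|w_a|/M,\\[6pt](0,\ 1/2)&\text{otherwise.}\end{cases}$$

In both cases $0<u_a\le1/2$ and $n_au_a\le z^2|w_a|/M$. For the design $(n,v)$, the definition of $M$ and the arithmetic–geometric mean inequality give

$$M\ \le\ b+z\sqrt S\ \le\ b+\frac{z^2S}{M}+\frac M4\ =\ \sum_a|w_a|u_a+\frac M4.$$

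The equality holds because the dropped actions contribute $b$ to the last sum and the kept actions contribute $z^2S/M$.

Thus $\sum_a|w_a|u_a\ge3M/4$. Multiplying $u$ by a suitable factor in $(0,2/3]$ gives a vector $x$ with

$$\sum_a|w_a|x_a=\frac M2,\qquad 0<x_a\le\frac13,\qquad\sum_an_ax_a^2\le\frac{2z^2}{3M}\sum_a|w_a|x_a=\frac{z^2}3=\frac\kappa8.\tag{9}$$

**The evaluator must detect the shift.** Let $\mathbb P_1$ have Bernoulli hidden rewards with means $h_a=1/2+\sigma_ax_a$ on $\mathcal I$ and $1/2$ elsewhere. Its target is $m+M/2$, which is more than $2\eta$ from $m$. The event $E=\{|\widehat D-m|\le\eta\}$ therefore has $\mathbb P_0(E)\ge1-\delta$ and $\mathbb P_1(E)\le\delta$.

Let $\mathrm{KL}$ be the relative entropy of the evaluator's transcript under $\mathbb P_0$ with respect to its transcript under $\mathbb P_1$. Jensen's inequality on $E$ and on its complement gives

$$\mathrm{KL}\ge\operatorname{kl}\big(\mathbb P_0(E),\mathbb P_1(E)\big)\ge\kappa.\tag{10}$$

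The last step uses that $\operatorname{kl}$ increases as its two arguments move apart.

**The evaluator has too little information.** The transcript is almost surely finite under both laws, by the interaction budget. Let $N_{a,y}$ count the audits of action $a$ that return $y\in\{0,1\}$. Ordinary feedback and the evaluator's choices have the same conditional distributions under both laws, so they cancel from the likelihood ratio of the transcript:

$$\frac{d\mathbb P_1}{d\mathbb P_0}=\prod_a(2h_a)^{N_{a,1}}(2-2h_a)^{N_{a,0}}.$$

Under $\mathbb P_0$, the decision to make a $j$th audit of action $a$ is taken before that fair coin is seen. Summing over $j$ gives $\mathbb E_0N_{a,0}=\mathbb E_0N_{a,1}=n_a/2$. Using $-\log(1-y)\le y/(1-y)$ and then (9), we obtain

$$\mathrm{KL}=-\sum_a\frac{n_a}2\log(1-4x_a^2)\le\sum_a\frac{2n_ax_a^2}{1-4x_a^2}\le\frac{18}5\cdot\frac\kappa8<\kappa.$$

This contradicts (10), so $M\le4\eta$. $\square$

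### A.3 The best design: Proposition 4

The number $\lambda$ exists by continuity. For any design $(n,v)$ and any $u\in[0,1/2]^{\mathcal I}$ with $\sum_an_au_a^2\le z^2$, Cauchy–Schwarz gives

$$\sum_a|w_a|u_a=\sum_a(|w_a|-v_a)u_a+\sum_av_au_a\le b+z\sqrt S.\tag{11}$$

Every feasible $n$ has $\sum_an_a\le N_0$. If $N_0\le4z^2$, then (11) applies with $u\equiv1/2$, so every feasible design has value at least $H/2$. The choice $v=0$ attains this at any allocation, including $n^*$ and $n=0$.

Now let $N_0>4z^2$. The left side of (7) is continuous in $c$, equals $N_0$ for small $c$, and tends to zero as $c\to\infty$. Hence a root exists. As in Anonymous (2026), take

$$u_a=\frac{v_a^*}{2cn_a^*}=\min\Big\{\frac12,\frac{|w_a|}{2cn_a^*}\Big\},\qquad\text{so that}\qquad\sum_an_a^*u_a^2=z^2.$$

This one vector works for all feasible allocations. Indeed, $u_a\ge\underline u:=\min\{1/2,1/(2c\lambda)\}$, with equality whenever $n_a^*<Tr_a$. At every other action, a feasible $n$ has $n_a\le n_a^*$. Therefore

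$$\sum_a(n_a-n_a^*)u_a^2\le\underline u^2\sum_a(n_a-n_a^*)\le0,$$

and (11) holds for every feasible design.

At $(n^*,v^*)$, inequality (11) is an equality. We have $u_a=1/2$ whenever $v_a^*<|w_a|$, so the first sum equals $b$. We also have $S=4c^2z^2$, so $\sum_av_a^*u_a=2cz^2=z\sqrt S$. Thus $(n^*,v^*)$ is optimal, and $n^*$ does not depend on $z$.

Finally, an action with both $v_a^*<|w_a|$ and $n_a^*<Tr_a$ would force $\underline u=1/2$. Then $u\equiv1/2$ and $N_0=4z^2$, a contradiction. $\square$

**The linear estimator.** Use this design with $z=z_U$. If $N_0\le4z^2$, then $m+\sum_tX_t=m$, whose error is at most $H/2=\mathcal R_z$. Otherwise $\tau=2/c$ and $|X_t|\le c/2$, so $|\tau X_t|\le1$. Replace (6) by $e^{\pm y}\le1\pm y+\frac34y^2$, valid for $|y|\le1$. The computation (8) then gives

$$\mathbb E\,e^{\pm\tau(\sum_tX_t-\mu)}\le e^{3\tau^2S/16}=e^{3z^2}.$$

Each tail beyond $\frac54z\sqrt S$ has probability at most $e^{3z^2-5z^2}=\delta/4$. Hence $m+\sum_tX_t$ is within $b+\frac54z\sqrt S\le\frac54\mathcal R_{z_U}$ of $D$ with probability at least $1-\delta/2$.
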